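# Undiscounted dynamic discrete choice without conditional independence

Claude

*Autonomous unpublished manuscript*

## 1 Model set up

In this section we introduce a dynamic discrete choice model with serially dependent utility shocks. There is a finite set of states $X$, and a finite nonempty set $A(x)\subseteq A$ of actions at each state. Let $S$ be the set of feasible pairs $(x,a)$. An agent who takes action $a$ in state $x$ at date $t$ receives
$$u(x,a)+\epsilon_t(x,a)$$
and moves to $y$ with probability $p(y|x,a)$.

For $m\in\mathbb R^S$ and $f\in\mathbb R^X$ write
$$m(x)=\sum_a m(x,a),\qquad (mP)(y)=\sum_{x,a}m(x,a)p(y|x,a),\qquad (Pf)(x,a)=\sum_y p(y|x,a)f(y).$$
Functions on $X$ are also regarded as functions on $S$. The sup norm is $|\cdot|$, and $\operatorname{sp}r=\max r-\min r$.

**Assumption 1.** *The chain on $X$ obtained by choosing actions uniformly at random is irreducible.*

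Let $X_0,\dots,X_{d-1}$ be its cyclic classes, indexed modulo $d$, so that every action leads from $X_i$ into $X_{i+1}$. Fix a multiple $N$ of $d$ and $\delta\in(0,1)$ such that all $N$-step probabilities within a class are at least $\delta$. Put $c_k=(1-\delta)^{\lfloor k/N\rfloor}$.

**Assumption 2.** *A probability space $(\Omega,\mathcal F,\Pr)$ carries an invertible measure-preserving shift $\tau$ and a filtration $\mathcal F_t=\tau^{-t}\mathcal F_0$. The shocks $\epsilon_t=\epsilon_0\circ\tau^t$ are adapted and integrable. At date $t$ the agent knows $\mathcal F_t$ and her own history, and she may randomize. Transitions are drawn from $p$ independently of $\mathcal F$.*

Rosaia (2019) studies the average payoff problem under the conditional independence assumption of Rust (1987). That paper shows that the long-run outcome is the unique solution of a concave program (Theorem 12 there), and that it identifies payoffs up to terms that do not affect long-run comparisons (Theorems 19 and 20). It extends the inversion to permanent heterogeneity (Theorem 25). We remove conditional independence from these results.

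- The concave program characterizes outcomes for every shock process satisfying Assumption 2 (Theorem 9).
- Identification holds for general linear shock processes, even with no i.i.d. component (Theorem 13).
- The outcome is unique for every $u$ when an arbitrary stationary process is added to i.i.d. shocks or to a suitable autoregression (Theorem 14).
- With action-specific AR(1) shocks, uniqueness and identification hold in all connected models if and only if the autocorrelation is at most $1/2$ in absolute value (Theorem 15).

As in Rosaia's paper, the analyst knows $p$ and the law of the shocks.

### 1.1 Persistent shocks

For identification and uniqueness we use the following structure.

**Assumption 3.** *A point of $\Omega$ consists of a latent variable $\omega$ and an independent i.i.d. sequence $(\eta_t)_{t\in\mathbb Z}$ in $\mathbb R^n$, and $\tau$ shifts each of them. The law $\nu$ of $\eta_t$ has a finite mean and a positive density. The field $\mathcal F_t$ is generated by $(\eta_s)_{s\le t}$ and by a filtration $\mathcal G_t=\tau^{-t}\mathcal G_0$ on the latent space. The shocks are*
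$$\epsilon_t=\zeta_0(\tau^t\omega)+\sum_{k\ge0}\Theta_k\eta_{t-k},\tag{1}$$
*where $\zeta_0$ is integrable and $\mathcal G_0$-measurable, and the linear maps $\Theta_k:\mathbb R^n\to\mathbb R^S$ satisfy $\sum_k k\|\Theta_k\|<\infty$.*

The process $\zeta_t=\zeta_0\circ\tau^t$ need not be Markov, ergodic or finitely valued. The second term covers all causal vector ARMA processes with such innovations. Rosaia asks for full support rather than a density, but uniqueness needs some condition of this kind, since atoms can create ties even with one state.

We also need innovations to be able to move choices. For $h\in\mathbb R^n$, consider the shock-free problem whose payoff vector at date $k$ is the impulse response $\Theta_kh$. Let $q_h(x,a)$ be its maximal expected total payoff when the first pair is $(x,a)$.

**Assumption 4.** *For each $(x,a)\in S$ there is $h=h_{x,a}$ such that $q_h(x,a)>q_h(x,b)$ for all $b\in A(x)\setminus\{a\}$.*

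**Lemma 5.** *Assumption 4 holds in each of the following cases.*

1. *(Common choice sets.) $A(x)=A$ for all $x$, the vectors $(\Theta_kh)(x,\cdot)$ do not depend on $x$, and $h\mapsto(\Theta_0h)(x,\cdot)$ is onto $\mathbb R^A$.*
2. *(Transitory shocks.) $\Theta_k=0$ for $k\ge1$, and $h\mapsto(\Theta_0h)(x,\cdot)$ is onto $\mathbb R^{A(x)}$ for each $x$.*
3. *(One autoregression per pair.) $n=|S|$ and $\Theta_k=\Lambda^k$, where $\Lambda$ is diagonal with entries in $[0,1)$.*

*Proof.* In cases 1 and 2 the continuation value does not depend on the state, so it suffices that $\Theta_0h$ favor $a$. In case 3 let $h$ equal $-1$ at the pairs $(x,b)$ with $b\ne a$, and $0$ elsewhere. Then $q_h(x,a)=0$ and $q_h(x,b)\le-1$. $\square$

Case 1 is the usual specification with one shock per action. It places no further restriction on persistence.

### 1.2 Outcomes

The analyst observes long-run state-action frequencies, which lie in the polytope
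$$\mathscr M=\{\mu\in\Delta(S):\ \mu(y)=(\mu P)(y)\text{ for all }y\}.$$
By Assumption 1, $\mathscr M$ has strictly positive elements. They form its relative interior $\mathscr M^\circ$. Consequently the vectors $v$ for which $\mu\cdot v$ is constant on $\mathscr M$ form the space
$$\mathscr N=\{c+f-Pf:\ c\in\mathbb R,\ f\in\mathbb R^X\}.$$

With persistent shocks the state is correlated with the current shock, so we also track frequencies conditional on the shock history. The next definition combines the occupation measures of Manne (1960) with the stationary programs of stochastic growth theory (Radner 1973).

**Definition 6.** A *stationary flow* is an $\mathcal F_0$-measurable map $m:\Omega\to\Delta(S)$ such that, almost surely,
$$(m\circ\tau)(y)=(mP)(y)\ \text{ for all }y,\qquad m(X_i)=1/d\ \text{ for all }i.\tag{2}$$

The set $\Pi$ of stationary flows is convex and weakly compact in $L^2$. Every flow has its mean in $\mathscr M$, and every $\mu\in\mathscr M$ is a constant flow. By truncation, $m\mapsto\mathrm E[m\cdot r]$ is weakly continuous on $\Delta(S)$-valued maps whenever $r$ is integrable.

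Given an initial state and a policy, let
$$m_t(x,a)=\Pr(x_t=x,a_t=a\mid\mathcal F),\qquad \bar m_T=\frac1T\sum_{t<T}m_t\circ\tau^{-t}.$$
The variable $m_t$ is $\mathcal F_t$-measurable. Over the first $T$ dates, the expected frequencies are $\mathrm E\bar m_T$ and the expected average payoff is $\mathrm E[\bar m_T\cdot(u+\epsilon_0)]$.

**Lemma 7.** *Every weak limit point of $(\bar m_T)$ belongs to $\Pi$. Conversely, for every $m\in\Pi$ and every initial state, some policy has $\bar m_T\to m$.*

*Proof.* The map $\bar m_T$ is $\mathcal F_0$-measurable. Since $m_{t+1}(y)=(m_tP)(y)$ and the classes are visited cyclically, it satisfies (2) up to an error of $1/T$. This gives the first claim.

For the converse let $x_0\in X_i$, and put $m'_t=d\,1_{X_{i+t}}(m\circ\tau^t)$. These are the conditional laws of a fictitious agent who starts from the state marginal of $m'_0$ and plays $a$ at $x$ with probability $m'_t(x,a)/m'_t(x)$. The real agent simulates this process. She plays uniformly at random, independently of it, until the two states agree at a multiple of $N$. From then on she takes the fictitious agent's place. Given $\mathcal F$, they have not met by date $t$ with probability at most $c_t$. Hence $|m_t-m'_t|\le c_t$, and $\bar m_T\to m$ uniformly. $\square$

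## 2 The average stage payoff problem

In this section we characterize optimal outcomes and the payoffs consistent with them. A policy is evaluated by the lower limit of its expected average payoff. Assumptions 1 and 2 are in force throughout.

### 2.1 Representation

**Definition 8.** The outcome $\mu$ is *rationalized* by $u$, written $\mu\in\mathscr M(u)$, if it is a limit point of $\mathrm E\bar m_T$ under an optimal policy from some initial state.

With independent shocks, the surplus due to heterogeneity is the value of a static optimal transport problem at each state (Chiong, Galichon and Shum 2016; Galichon and Salanié 2022). Here a single problem matches state-action pairs to entire histories. Define
$$w^*(\mu)=-\max\{\mathrm E[m\cdot\epsilon_0]:\ m\in\Pi,\ \mathrm Em=\mu\}\tag{3}$$
on $\mathscr M$, and $w^*=+\infty$ elsewhere.

**Theorem 9.** *From every initial state the optimal average payoff is*
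$$w(u)=\max_{\mu\in\mathscr M}\ \mu\cdot u-w^*(\mu).\tag{4}$$
*The functions $w$ and $w^*$ are convex conjugates, and $\mathscr M(u)=\partial w(u)$ is the set of solutions of (4). This set is a singleton for Lebesgue-almost every $u$. Every $\mu\in\mathscr M^\circ$ is rationalized by some $u$.*

*Proof.* The right side of (4) is the maximum of $\mathrm E[m\cdot(u+\epsilon_0)]$ over $\Pi$. Call the maximizers *optimal flows*. By Lemma 7 and weak compactness, no policy earns more than this maximum, and every optimal flow is generated by a policy. Under an optimal policy, every limit point of $\bar m_T$ is an optimal flow. Thus $\mathscr M(u)$ is the set of means of optimal flows, which is the solution set of (4).

Since $\Pi$ is convex and compact, $w^*$ is convex and lower semicontinuous, with domain $\mathscr M$. The remaining claims follow from conjugate duality, almost everywhere differentiability of finite convex functions, and existence of subgradients on the relative interior of the domain (Rockafellar 1970, Theorems 23.5, 25.5 and 23.4). $\square$

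Convexity alone gives neither uniqueness at every $u$ nor identification. Both can fail, even with Gaussian AR(1) shocks (Section 3.1).

### 2.2 The discounted problem and optimality conditions

We obtain dual variables for (4) by the usual vanishing discount method, starting from a Doeblin-type bound. For $f\in\mathbb R^X$, let $\operatorname{osc}f$ be the largest difference $f(x)-f(y)$ between states in the same class.

**Lemma 10.** *Let $\beta\in(0,1]$, and let $r_k\in\mathbb R^S$ be adapted payoffs with $\sum_k\beta^k\mathrm E|r_k|<\infty$. The optimal discounted value $V_t\in\mathbb R^X$ at date $t$ satisfies*
$$\operatorname{osc}V_t\le\sum_{k\ge0}c_k\,\mathrm E[\operatorname{sp}r_{t+k}\mid\mathcal F_t].$$

*Proof.* Take $t=0$ and $x,y\in X_i$. Then
$$V_0(x)\le\mathrm E\Big[\sum_{k<N}\beta^k\max r_k+\beta^N\max_{X_i}V_N\Bigm|\mathcal F_0\Big].$$
Playing uniformly for $N$ dates gives
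$$V_0(y)\ge\mathrm E\Big[\sum_{k<N}\beta^k\min r_k+\beta^N\big(\max_{X_i}V_N-(1-\delta)\operatorname{osc}V_N\big)\Bigm|\mathcal F_0\Big].$$
Subtracting and iterating proves the bound when the payoffs vanish after some date. The general case follows by truncation. $\square$

Fix reference states $o_i\in X_i$. Let $V^\beta$ be the date-zero value for the payoffs $u+\epsilon_t$, and put $\bar B=(N/\delta)\,\mathrm E\operatorname{sp}(u+\epsilon_0)$.

**Theorem 11.** *Let $\beta<1$, and let $\mu^\beta$ be a limit point of the expected frequencies under a $\beta$-optimal policy. Then*
$$\mu^\beta\cdot u-w^*(\mu^\beta)\ge w(u)-(1-\beta)\bar B,\qquad\Big|\frac{1-\beta}d\sum_i\mathrm EV^\beta(o_i)-w(u)\Big|\le(1-\beta)\bar B.$$
*In particular, all limit points of $\mu^\beta$ as $\beta\to1$ lie in $\mathscr M(u)$.*

*Proof.* Bellman's equation gives $\Gamma^\beta:=V^\beta-u-\epsilon_0-\beta P\,\mathrm E[V^\beta\circ\tau|\mathcal F_0]\ge0$. By (2), every $m\in\Pi$ satisfies
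$$\mathrm E[m\cdot\Gamma^\beta]=(1-\beta)\mathrm E[m\cdot V^\beta]-\mathrm E[m\cdot(u+\epsilon_0)].\tag{5}$$
A $\beta$-optimal policy has $\bar m_T\cdot\Gamma^\beta=0$. So (5) vanishes at some flow $m^\beta$ with mean $\mu^\beta$. If $m$ is an optimal flow, then
$$(1-\beta)\mathrm E[m^\beta\cdot V^\beta]=\mathrm E[m^\beta\cdot(u+\epsilon_0)]\le w(u)\le(1-\beta)\mathrm E[m\cdot V^\beta].$$
Flows give mass $1/d$ to each class. By Lemma 10, the three numbers $\mathrm E[m^\beta\cdot V^\beta]$, $\mathrm E[m\cdot V^\beta]$ and $d^{-1}\sum_i\mathrm EV^\beta(o_i)$ are therefore within $\bar B$ of one another. This proves both inequalities. The last claim follows from lower semicontinuity of $w^*$. $\square$

Now impose Assumptions 3 and 4. Past innovations matter through the forecasts they generate. Let $H$ be the separable Banach space of sequences $z=(z_k)_{k\ge0}$ in $\mathbb R^S$ with $\|z\|=\sum_k|z_k|<\infty$. Write $(Jz)_k=z_{k+1}$ and $\Theta h=(\Theta_kh)_k$. The forecast process
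$$Z_t=\sum_{j\ge0}J^j\Theta\eta_{t-j}$$
satisfies $\mathrm E\|Z_t\|<\infty$ and $Z_{t+1}=JZ_t+\Theta\eta_{t+1}$.

For an integrable family $\psi(z,\omega)\in\mathbb R^X$ that is uniformly Lipschitz in $z$, define
$$\hat\psi(z,\omega)=\mathrm E[\psi(z,\tau\,\cdot)\mid\mathcal G_0](\omega),\qquad C\psi(z,\omega)=\int\hat\psi(Jz+\Theta\eta,\omega)\,\nu(d\eta).$$
We take conditional expectations on a countable dense set of $z$ and extend them by continuity. Then $C\psi(Z_0,\omega)=\mathrm E[\psi(Z_1,\tau\omega)|\mathcal F_0]$.

**Lemma 12.** *For every $u$ there are $\kappa>0$ and integrable, $\mathcal G_0$-measurable variables $\psi(z,\cdot)\in\mathbb R^X$, $g\in\mathbb R^X$ and $D\ge0$, with $g$ constant on each class, that have the following properties. Put*
$$\Gamma(z,\omega)=\psi(z,\omega)+g(\omega)-u-\zeta_0(\omega)-z_0-PC\psi(z,\omega).\tag{6}$$
*For almost every $\omega$ and all $z,z'\in H$:*

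1. *$|\psi(z)-\psi(z')|\le\|z-z'\|$, and*
$$\operatorname{sp}(\psi(z)-\psi(z'))\le\sum_k\operatorname{sp}(z_k-z'_k),\qquad\operatorname{osc}\psi(z)\le D+\sum_kc_k\operatorname{sp}z_k;$$
2. *$\Gamma(z)\ge0$;*
3. *for distinct $a,b\in A(x)$, $s\ge0$ and $h=h_{x,a}$,*
$$\Gamma(x,b,z+s\Theta h)-\Gamma(x,a,z+s\Theta h)\ge\kappa s-2\|z\|-D.$$

*Moreover, every optimal flow satisfies $m\cdot\Gamma(Z_0,\omega)=0$ almost surely.*

*Proof.* Let $V^\beta(z,\omega)$ and $Q^\beta(z,\omega)$ be the discounted state values and action values for the payoffs $z_k+r_k$, where
$$r_k=u+\zeta_k+\sum_{j=1}^k\Theta_{k-j}\eta_j.$$
Then $V^\beta(Z_0,\omega)$ is the value in Theorem 11, and $\sup_k\mathrm E|r_k|<\infty$. Replacing $z'$ by $z$ changes the payoff of any policy by an amount between $\sum_k\beta^k\min(z_k-z'_k)$ and $\sum_k\beta^k\max(z_k-z'_k)$. Together with Lemma 10, this gives property 1 for $V^\beta$, with $D$ independent of $\beta$. It also shows that $Q^\beta$ is 1-Lipschitz.

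Next let $4\kappa$ be a positive lower bound for the finitely many gaps in Assumption 4. Choose $\ell\ge1$ with $2\sum_{k\ge\ell}|\Theta_kh|\le\kappa$ for each $h=h_{x,a}$. We modify the difference $Q^\beta(x,a,s\Theta h)-Q^\beta(x,b,s\Theta h)$ in three steps.

- Delete the payoffs from date $\ell$ on. The class reached at that date does not depend on the policy. By Lemma 10 the difference changes by at most $\kappa s$ plus an integrable variable independent of $s$ and $\beta$.
- Delete the remaining $r_k$. The change is at most $2\sum_{k<\ell}\mathrm E[\,|r_k|\mid\mathcal G_0]$.
- Remove discounting and restore the payoffs $s\Theta_kh$ for $k\ge\ell$. For $\beta$ near 1 the change is at most $2\kappa s$.

The result is $s(q_h(x,a)-q_h(x,b))\ge4\kappa s$. After enlarging $D$, property 3 therefore holds for $V^\beta-Q^\beta\ge0$.

For $x\in X_i$ set
$$\psi^\beta(x,z,\omega)=V^\beta(x,z,\omega)-V^\beta(o_i,0,\omega),$$
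$$g^\beta(x,\omega)=V^\beta(o_i,0,\omega)-\beta\,\mathrm E[V^\beta(o_{i+1},0,\tau\,\cdot)|\mathcal G_0].$$
Then $V^\beta-Q^\beta=\psi^\beta+g^\beta-u-\zeta_0-z_0-\beta PC\psi^\beta$. We have $|\psi^\beta(z)|\le D+\|z\|$. Bellman's equation at $(o_i,0)$ shows that the $g^\beta$ are also dominated by one integrable variable.

By the Dunford–Pettis theorem and a diagonal argument, $g^\beta$ and $\psi^\beta(z)$ converge weakly in $L^1$ along some sequence $\beta\to1$, for all $z$ in a countable dense set. By Mazur's lemma, a common sequence of convex combinations of tails converges in $L^1$ and almost surely. The Lipschitz bound extends the convergence to all $z$. Call the limits $g$ and $\psi$. Properties 1–3 are preserved by convex combinations and limits, and $(1-\beta)C\psi^\beta(z)\to0$ in $L^1$. Hence they hold for (6).

Finally, Theorem 11 gives $d^{-1}\sum_i\mathrm Eg(o_i)=w(u)$. By (2), every $m\in\Pi$ then satisfies
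$$\mathrm E[m\cdot\Gamma(Z_0,\omega)]=w(u)-\mathrm E[m\cdot(u+\epsilon_0)],$$
which proves the last claim. $\square$

### 2.3 Identification and duality

Under conditional independence, identification rests on inverting choice probabilities one state at a time (Hotz and Miller 1993). That route is closed here, because the law of the shock given the state depends on the unknown policy.

Work on serially dependent unobservables has used other information or restrictions. Kasahara and Shimotsu (2009) and Hu and Shum (2012) use panels and rank conditions, and also recover the latent process. Connault (2014) studies generic identification with finitely many hidden states. Berry and Compiani (2023) use instruments to obtain identified sets, and Chen (2026) uses transport duality to bound the effect of misspecified latent dynamics. Our main result shows that, when the shock law is known, one-period frequencies identify exactly what they identify with independent shocks.

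**Theorem 13.** *Let Assumptions 1–4 hold and let $\mu\in\mathscr M(u)$. Then $\mu\in\mathscr M^\circ$, and*
$$\mu\in\mathscr M(u')\iff u'-u\in\mathscr N.$$

The idea is that two payoff vectors with a common optimal flow have dual variables whose difference cannot depend on the innovations.

*Proof.* If $u'-u\in\mathscr N$, the two objectives in (4) differ by a constant. Conversely, suppose that $\mu\in\mathscr M(u)\cap\mathscr M(u')$, where $u'=u$ is allowed. A flow $m$ attaining (3) is optimal for both vectors. Apply Lemma 12 to each, and write $v=u'-u$, $\varphi=\psi'-\psi$ and $\gamma=g'-g$. The function $\varphi$ is 2-Lipschitz in $z$.

*Step 1: every pair is used.* Let $K(x,a,\omega)\subseteq H$ be the support of the measure
$$B\mapsto\mathrm E[m(x,a)1\{Z_0\in B\}\mid\omega].$$
Define $K^+(y,\omega)$ in the same way with the weight $(mP)(y)$. It is the union of the sets $K(x,a,\omega)$ with $p(y|x,a)>0$. All statements below hold for almost every $\omega$.

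By Lemma 12 and continuity, $\Gamma(x,a,\cdot,\omega)$ and $\Gamma'(x,a,\cdot,\omega)$ vanish on $K(x,a,\omega)$. Subtracting,
$$\varphi(x,z,\omega)+\gamma(x,\omega)=v(x,a)+(PC\varphi)(x,a,z,\omega)\qquad\text{for }z\in K(x,a,\omega).\tag{7}$$

Let $z\in K^+(y,\omega)$. Since $\eta_1$ is independent of $\omega$ and of past innovations, and has full support, (2) gives $Jz+\Theta\eta\in\bigcup_bK(y,b,\tau\omega)$ for every $\eta$. Properties 2 and 3 of Lemma 12 then give, for every $b\in A(y)$,
$$\kappa s>2\|z\|+D(\tau\omega)\quad\Longrightarrow\quad Jz+s\Theta h_{y,b}\in K(y,b,\tau\omega),\tag{8}$$
because all other actions have $\Gamma>0$ at that point.

Since $m(X_i)=1/d$, the sets $K(x,a,\omega)$ with $x\in X_i$ cover the support of $Z_0$. One of them contains a point of norm at most $\mathrm E\|Z_0\|$. Starting there, apply (8) $N+1$ times along a path of positive probability. For any $y\in X_{i+1}$ and $b\in A(y)$, this produces a point of $K(y,b,\tau^{N+1}\omega)$ whose norm is at most a constant times $1+\sum_{k=1}^{N+1}D(\tau^k\omega)$.

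Thus every $K(x,a,\omega)$ is nonempty, and its distance from the origin has an integrable bound. In particular $\mu\in\mathscr M^\circ$.

*Step 2: the current innovation does not affect $\varphi$.* Fix a coordinate vector $h$. For $j\ge0$, let $\partial_j(x)$ be the derivative of
$$s\mapsto\varphi(x,Z_0+sJ^j\Theta h,\omega)$$
at zero. It is a partial derivative with respect to $\eta_{-j}$. It exists almost surely, because the function is Lipschitz and $\nu$ has a density, and $|\partial_j(x)|\le2\|J^j\Theta h\|$.

Two Lipschitz functions on the line have equal derivatives almost everywhere on the set where they agree. Hence (7), Fubini's theorem and conditional dominated convergence give
$$\partial_j(x)=\sum_yp(y|x,a)\,\mathrm E[\partial_{j+1}(y)\circ\tau\mid\mathcal F_0]\qquad\text{a.s. on }\{m(x,a)>0\}.$$
Let $I_j=\mathrm E\sum_xm(x)|\partial_j(x)|$. By (2),
$$I_j\le\mathrm E\sum_y(mP)(y)\,|\partial_{j+1}(y)\circ\tau|=I_{j+1}.$$
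But $I_j\le2\|J^j\Theta h\|\to0$. Therefore $I_0=0$.

Shift this conclusion by one date. On the event $\{(mP)(y)>0\}$, the gradient of $\varphi(y,JZ_0+\Theta\eta_1,\tau\omega)$ in $\eta_1$ vanishes almost surely. This event does not involve $\eta_1$, and $\nu$ is equivalent to Lebesgue measure. So on the event this Lipschitz function of $\eta_1$ is constant. Put
$$\bar\varphi(y,z,\omega)=\int\varphi(y,Jz+\Theta\eta,\tau\omega)\,\nu(d\eta),$$
so that $C\varphi=\mathrm E[\bar\varphi|\mathcal G_0]$. By continuity in $z$,
$$\varphi(y,Jz+\Theta\eta,\tau\omega)=\bar\varphi(y,z,\omega)\qquad\text{for all }z\in K^+(y,\omega),\ \eta\in\mathbb R^n.\tag{9}$$

*Step 3: neither does the past.* We show by induction on $k$ that
$$|C\varphi(y,z,\omega)-C\varphi(y,z',\omega)|\le2\|J^k(z-z')\|\qquad\text{for all }y\text{ and }z,z'\in K^+(y,\omega).\tag{10}$$
For $k=0$ this is the Lipschitz bound. Assume it for $k$, and fix $y,z,z'$ and $b\in A(y)$. By (8), for a single large $s$ both
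$$z_+=Jz+s\Theta h_{y,b}\qquad\text{and}\qquad z'_+=Jz'+s\Theta h_{y,b}$$
lie in $K(y,b,\tau\omega)$. They therefore lie in $K^+(y',\tau\omega)$ whenever $p(y'|y,b)>0$. By (9), (7) and the induction hypothesis,
$$|\bar\varphi(y,z,\omega)-\bar\varphi(y,z',\omega)|=|(PC\varphi)(y,b,z_+,\tau\omega)-(PC\varphi)(y,b,z'_+,\tau\omega)|\le2\|J^{k+1}(z-z')\|.$$

To pass from $\bar\varphi$ to $C\varphi$, evaluate this inequality at the forecasts of two independent copies of $(\eta_t)_{t\le0}$. The event that both copies have $(mP)(y)>0$ is measurable with respect to $\mathcal G_0$ and the two copies. Take the conditional expectation given this information, and extend to the supports by continuity. This gives (10) for $k+1$.

*Step 4: conclusion.* Since $\|J^k(z-z')\|\to0$, the function $\bar\varphi(y,\cdot,\omega)$ takes a single value $f(y,\omega)$ on $K^+(y,\omega)$. This value is measurable, being the weighted average of $\bar\varphi$ over that set. It is integrable by Step 1 and the Lipschitz bound. Conditioning as in Step 3 shows that $C\varphi(y,\cdot,\omega)=\mathrm E[f(y)|\mathcal G_0]$ on $K^+(y,\omega)$.

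Evaluating (7) at $(y,b,z_+,\tau\omega)$ now gives, for every $(y,b)\in S$,
$$f(y,\omega)+\gamma(y,\tau\omega)=v(y,b)+\sum_{y'}p(y'|y,b)\,\mathrm E[f(y')|\mathcal G_0](\tau\omega).$$
Taking expectations, $v=\mathrm Ef-P\,\mathrm Ef+\mathrm E\gamma$. The last term is constant on classes, and every element of $\mathscr M$ gives mass $1/d$ to each class. So $v$ has the same average under all elements of $\mathscr M$, that is, $v\in\mathscr N$. $\square$

## 3 The autoregressive model

In this section we strengthen uniqueness for almost every $u$ to uniqueness for every $u$. We specialize (1) to
$$\epsilon_t=\zeta_t+Le_t,\qquad e_t=\Lambda e_{t-1}+\eta_t,\tag{11}$$
where $\Lambda$ has spectral radius less than one. Thus $\Theta_k=L\Lambda^k$ and $Z_t=\Theta e_t$. The shocks are *action-specific AR(1)* if $e_t\in\mathbb R^A$, $(Le)(x,a)=e(a)$ and $\Lambda=\rho I$.

We write $\nu$ also for the innovation density. Call it *analytic* if, for some $c>0$, it extends holomorphically to $\{|\operatorname{Im}\xi|<c\}\subset\mathbb C^n$ and
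$$\int(1+|\eta|)\sup_{\xi\in\mathbb C^n,\,|\xi|<c}|\nu(\eta+\xi)|\,d\eta<\infty.$$
Nondegenerate Gaussian densities and products of type-I extreme value densities are analytic.

**Theorem 14.** *Let Assumptions 1–3 hold with shocks (11), and suppose that one of the following holds:*

1. *$\Lambda=0$ and Assumption 4 is satisfied;*
2. *$\nu$ is analytic and Assumption 4 is satisfied;*
3. *the shocks are action-specific AR(1) with $|\rho|\le1/2$.*

*Then every $u$ rationalizes exactly one outcome. In case 3, Assumption 4 holds automatically.*

*Proof.* In case 3 put $\theta=|\rho|\sum_kc_k|\rho|^k$. Since $c_k\le1$ and $c_k\to0$, we have $\theta<1$. With $h=1_a$, Lemma 10 gives $q_h(x,a)-q_h(x,b)\ge1-\theta$, which is Assumption 4. So Lemma 12 applies in all three cases.

*Step 1: ties have probability zero.* Fix $\omega$ and distinct $a,b\in A(x)$. Let
$$F(e)=(P\hat\psi)(x,a,\Theta e)-(P\hat\psi)(x,b,\Theta e).$$
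By (6),
$$T(e):=\Gamma(x,b,\Theta e)-\Gamma(x,a,\Theta e)=\text{const}+(Le)(x,a)-(Le)(x,b)+\int F(\Lambda e+\eta)\,\nu(d\eta).$$
Property 3 of Lemma 12 shows that $T$ is not constant. In case 1 it is affine. In case 2 it is real analytic, since $F$ is Lipschitz and the integral equals $\int F(\eta)\nu(\eta-\Lambda e)\,d\eta$. In both cases its zero set is Lebesgue-null.

In case 3 we may assume $\rho\ne0$. Property 1 of Lemma 12 gives, for real $s$,
$$|F(e+\rho s1_a)-F(e)|\le\frac{|\rho|}{1-|\rho|}|s|\le|s|,\qquad|F(\rho s1_a)|\le\text{const}+\theta|s|.$$
For $s>0$ we have
$$T(e+s1_a)-T(e)=\int\big[s+F(\rho e+\eta+\rho s1_a)-F(\rho e+\eta)\big]\,\nu(d\eta).$$
The integrand is continuous and nonnegative. If the integral were zero, then $F(e'+\rho s1_a)=F(e')-s$ for all $e'$. This would give $F(\rho js1_a)=F(0)-js$ for all $j\ge1$, contradicting $\theta<1$. Hence $T$ is strictly increasing in $e(a)$, and its zero set is again null.

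The law $\lambda$ of $e_0$ has a positive density. So for almost every $(\omega,e)$, each state has at most one action with $\Gamma(x,a,\Theta e,\omega)=0$.

*Step 2: optimal flows have the same mean.* Let $m,m'$ be optimal flows, and put
$$\chi(\omega,e)=\mathrm E[m-m'\mid\omega,\ e_0=e]\in\mathbb R^S.$$
By Step 1 and Lemma 12, $\chi$ is nonzero for at most one action at each state.

The pair $(e_0,e_1)$ has an almost everywhere positive density $\pi$ with respect to $\lambda\otimes\lambda$. Given $(\omega,e_0)$, the variable $e_1$ is independent of $(\eta_t)_{t\le0}$. Thus (2) implies
$$\sum_b\chi(y,b,\tau\omega,e')=\int(\chi(\omega,e)P)(y)\,\pi(e,e')\,\lambda(de).\tag{12}$$
The sum on the left has at most one nonzero term. So the positive and negative parts $\chi^\pm$ satisfy (12) with $\le$ in place of equality. Summing over $y$ and integrating over $(\omega,e')$ gives the same total on both sides. Therefore both parts satisfy (12) exactly.

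Suppose that one of these parts gives positive mass to $(x,a)$ at $\omega$, and that $p(y|x,a)>0$. By (12), at $\tau\omega$ it is positive at state $y$ for almost every $e'$. For each $b\in A(y)$, Lemma 12 provides a nonempty open set of $e'$ on which all other actions have $\Gamma>0$. So that part gives positive mass to every pair $(y,b)$ at $\tau\omega$, and the argument can be repeated.

Now $\chi$ sums to zero on each class. If $\chi\ne0$, then for a set of $\omega$ of positive probability both parts have positive mass in the same class $X_i$. At $\tau^{N+1}\omega$, both are then positive at every state of $X_{i+1}$ for almost every $e$. This is impossible, since $\chi$ is nonzero for at most one action per state. Hence $\chi=0$ and $\mathrm Em=\mathrm Em'$. $\square$

With common choice sets, Lemma 5 and case 2 cover the multinomial probit model with any stable first-order vector autoregression. With arbitrary choice sets, the bound on $\rho$ cannot be improved.

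### 3.1 The persistence threshold

**Theorem 15.** *Fix $\rho\in(-1,1)$, and consider all models satisfying Assumptions 1–3 with action-specific AR(1) shocks of coefficient $\rho$. The following are equivalent:*

1. *$|\rho|\le1/2$;*
2. *in every such model, each $u$ rationalizes exactly one outcome;*
3. *in every such model, payoffs that rationalize a common outcome differ by an element of $\mathscr N$.*

*The equivalence remains true if attention is restricted to two actions, Gaussian innovations and $\zeta=0$.*

*Proof.* Theorems 13 and 14 show that 1 implies 2 and 3. Suppose that $|\rho|>1/2$, and choose $\ell$ with $R=\sum_{k=1}^\ell|\rho|^k>1$. Take $A=\{1,2\}$, $\zeta=0$ and centered innovations.

The state space consists of a hub and three corridors, labelled $0,1,2$, each of $\ell$ states. Both actions are available at the hub. Action $a$ leads to corridor $a$ with probability $1/R$, and to corridor 0 otherwise. The agent traverses the corridor and returns to the hub. Each corridor state has one available action. In corridor 0 it is action 1. At the $k$th state of corridor $a\in\{1,2\}$, it is action $3-a$ if $\rho^k>0$, and action $a$ otherwise. Assumption 1 holds.

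Since $\mathrm E[e_{t+k}|\mathcal F_t]=\rho^ke_t$, choosing 1 rather than 2 at the hub changes the expected sum of shocks over the cycle by
$$\big(e_t(1)-e_t(2)\big)\Big(1-\frac1R\sum_{k=1}^\ell|\rho|^k\Big)=0.$$
The dates of return to the hub do not depend on the policy. So every policy earns the same average shock as a constant policy, namely zero. By Lemma 7, $w^*=0$ on $\mathscr M$, which is a nondegenerate segment.

Thus $u=0$ rationalizes all of $\mathscr M$, and 2 fails. Payoffs equal to $s>0$ for action 1 at the hub, and zero elsewhere, all rationalize the same endpoint. They are distinct modulo $\mathscr N$, so 3 fails. $\square$

The next example shows that the assumptions of Theorem 13 do not by themselves give uniqueness at every $u$.

**Example 16.** Actions $a=0,1$ at a hub lead to states $y_a$. At each $y_a$, actions 0 and 1 both lead back to the hub. Innovations are scalar, with a positive density equal to a constant $\alpha$ on $[-3,3]$. Action 0 always pays zero. Action 1 pays $c+\alpha\eta_t$ at the hub, $1+\eta_t+\eta_{t-1}$ at $y_0$, and $\eta_t+\eta_{t-1}$ at $y_1$. Assumption 4 holds with $h=\pm1$.

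Let $W(s)=\mathrm E(s+\eta_0)^+$, so that $W''=\alpha$ on $(-3,3)$. The advantage of action 1 at the hub is
$$c+\alpha\eta_t+W(\eta_t)-W(\eta_t+1),$$
which is constant for $\eta_t\in[-3,2]$. For one value of $c$ the agent is therefore indifferent with positive probability, and different ways of breaking the tie give different outcomes.

We do not know whether such exceptional payoffs can exist under Assumption 4 for Gaussian ARMA shocks of higher order with no transitory component.

## 4 Mixing and inversion

We conclude with the problem of recovering payoffs from an observed outcome. Under conditional independence, Norets and Takahashi (2013) show that the Hotz–Miller map reaches all positive choice probabilities. The preceding theorems give both existence and uniqueness of the inverse with persistent shocks.

**Corollary 17.** *Under Assumptions 1–4, an outcome $\mu$ is rationalized by some payoff vector if and only if $\mu\in\mathscr M^\circ$. In that case the rationalizing payoffs form one coset of $\mathscr N$, and they are the solutions of the convex problem*
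$$\min_u\ w(u)-\mu\cdot u.$$
*Under the hypotheses of Theorem 14, $w$ is continuously differentiable, $\nabla w$ induces a homeomorphism from $\mathbb R^S/\mathscr N$ onto $\mathscr M^\circ$, and $\mu^\beta\to\nabla w(u)$ as $\beta\to1$.*

*Proof.* The first two claims combine Theorems 9 and 13. A convex function with a unique subgradient at each point of an open set is continuously differentiable there (Rockafellar 1970, Theorems 25.1 and 25.5). By Theorem 14 this applies to $w$. By Theorem 13 it applies to $w^*$ on $\mathscr M^\circ$, viewed within the affine hull of $\mathscr M$, whose direction is $\mathscr N^\perp$. The two gradients are inverse to each other. Convergence of $\mu^\beta$ follows from Theorem 11. $\square$

Taking $\zeta=0$ and $\Lambda=0$ gives the conditionally independent model. Taking $\zeta_t$ random but constant over time gives Rosaia's mixed model, with $\mu$ the population aggregate. A later version of that paper, *Duality and estimation of undiscounted Markov decision processes*, also allows some states or actions of the finite model to be unobserved. In Corollary 17, types may follow any exogenous integrable stationary process, and the i.i.d. shock may be replaced by a persistent one.
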